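# Superfluous random slopes on Gaussian covariates: bias in logistic mixed models and a cube-root phase transition in probit mixed models

Claude

*Autonomous unpublished manuscript*

## Abstract

Several methods for selecting fixed and random effects start from the maximum likelihood estimator (MLE) of the model containing every candidate. We determine how this estimator behaves for binary responses in $n$ clusters of fixed size. A fixed true model with bounded, nondegenerate covariates is enlarged by $q$ independent Gaussian noise covariates, each with a fixed and a random slope. The covariance matrix is unstructured, $q\to\infty$ and $q=o(n)$.

For the probit link, the answer depends on the limit $\tau$ of an explicit multiple of $q^{3/2}/\sqrt n$. If $\tau<1$, the MLE exists with probability tending to one and inflates the fixed effects by the factor $(1-\tau)^{-1/2}$. If $\tau\ge1$, the estimates of all nonzero fixed effects diverge. If $\tau>1$ and $q=o(\sqrt n/\log n)$, the MLE fails to exist with probability tending to one, although the data are not completely separated.

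For the logit link, assume also a nonsingular covariance for the true random effects and a continuous active covariate that is given no random slope. The error of the MLE is then asymptotically $\sqrt{q/n}$ times an explicit vector, which is nonzero for almost every true parameter. Under the respective assumptions, thresholding the rescaled fit still selects the correct effects for both links and all $q=o(n)$.

**Keywords:** Confidence distribution, generalized linear mixed model, maximal model, phase transition, semicircle law, variable selection

## 1 Introduction

Generalized linear mixed models (GLMMs) are a standard tool for clustered binary outcomes, and an analyst seldom knows in advance which covariates need a random slope. A common first step is to fit the *maximal* model, which contains all candidate effects and an unstructured covariance matrix. Lu et al. [1] base their selection method entirely on this fit. They replace the likelihood by a normal confidence density centred at the MLE and penalize it, as in the least squares approximation [2]. Their theory keeps the dimension fixed, because that is where the distribution of the MLE is understood, and they caution that the method may not carry over to many candidates. The maximal fit also supplies the weights of adaptive penalties [3,4] and has been recommended as a final model [5]. How many superfluous random slopes can it tolerate?

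Singular and infinite estimates are well documented in practice [6–8]. Likelihood theory at zero variance components concerns a fixed number of parameters [9–11]. Work with many candidate random effects studies penalized or moment estimators [12–14], or the spectra of analysis of variance estimators in linear models [15]. For logistic regression without random effects, Sur and Candès [16,17] found the exact inflation of the MLE and the threshold for its existence. Both phenomena appear there when the number of parameters is proportional to $n$.

In this paper, we obtain the corresponding results for superfluous random slopes on Gaussian covariates, under the conditions of Section 2. With the probit link, the MLE of nonzero fixed effects is consistent exactly when $q=o(n^{1/3})$, and it breaks down at an explicit multiple of $n^{1/3}$. The model then has only of order $n^{2/3}$ parameters. With the logit link and an identification condition, the MLE is consistent for all $q=o(n)$, even when the parameters far outnumber the observations. Its bias, however, is generically of order $\sqrt q$ standard errors.

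The closest antecedent of the argument comes from quantum tomography. Scholten and Blume-Kohout [18] approximate a constrained MLE by projecting a Gaussian matrix on the positive semidefinite matrices of unit trace. Assuming isotropic Fisher information, they use the semicircle law to approximate the mean likelihood ratio statistic. We show that a similar projection governs the global maximizer of the nonconcave GLMM likelihood as $q$ and $n$ grow together. That positive semidefiniteness can act as a regularizer is known in trace regression [19]. We know of no earlier result giving the bias or the existence threshold of a GLMM with a growing number of random slopes.

Section 2 describes the model and Section 3 states the main theorems. Section 4 treats confidence distributions and selection, Section 5 evaluates the threshold, and Section 6 discusses limitations. The proofs are in the appendices.

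## 2 Generalized linear mixed models

There are $n$ independent and identically distributed clusters of size $m\ge2$. Cluster $i$ has an $m\times p$ design $X_i$ with rows $x_{ij}^T$. Its first $r\ge 1$ columns form $U_i$, with rows $u_{ij}^T$. There is also an $m\times q$ design $Z_i$ with rows $z_{ij}^T$. The maximal model is

$$y_{ij}=1\{x_{ij}^T\beta+z_{ij}^T\alpha+u_{ij}^Ta_i+z_{ij}^Tb_i+\varepsilon_{ij}>0\},\qquad \binom{a_i}{b_i}\sim N(0,D),\quad D=\begin{pmatrix}A&C^T\\ C&B\end{pmatrix}. \tag{1}$$

The errors are independent with distribution function $F$, either standard normal (probit) or standard logistic (logit). Errors, random effects and covariates are mutually independent. The parameter $\theta=(\beta,\alpha,D)$ ranges over $\Theta=\{D\succeq0\}$. The true value $\theta_0$ has $\beta=\beta_0$, $A=A_0$, $\alpha=0$, $C=0$ and $B=0$. Thus the model is correct and the covariates in $Z_i$ are superfluous.

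For $y\in\{0,1\}^m$, put

$$P(y;\mu,V)=\mathrm E\prod_{j=1}^mF\{(2y_j-1)\eta_j\},\qquad \eta\sim N(\mu,V).$$

With $W_i=(U_i,Z_i)$, the marginal log-likelihood is

$$L(\theta)=\sum_{i=1}^n\log P(y_i;X_i\beta+Z_i\alpha,\,W_iDW_i^T).$$

A *near-maximizer* is an estimator $\hat\theta\in\Theta$ with $L(\hat\theta)\ge\sup_\Theta L-1$. Near-maximizers always exist, and every MLE is one. We write $|\cdot|$ for the Euclidean or Frobenius norm, and "w.h.p." for "with probability tending to one".

**(C1)** The entries of $Z_i$ are independent standard normal variables, independent of $X_i$. As $n\to\infty$, $q\to\infty$ and $q/n\to0$, while $m,p,r,\beta_0,A_0$ and the law of $X_i$ stay fixed.

**(C2)** $X_i$ is bounded. The vectors $x_{i1}$ and $x_{i2}$ have the same support $\mathcal X$, which spans $\mathbb R^p$. Their joint support contains $(x,x)$ for every $x\in\mathcal X$. The only symmetric $M$ with $u_{i1}^TMu_{i2}=0$ almost surely is $M=0$.

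**(C3)** (Logit link only.) $A_0\succ0$, $r<p$ and $\beta_{0p}\neq0$. The conditional law of the last coordinate of $x_{i1}$, given the other coordinates, is almost surely nonatomic.

Condition (C2) holds when the rows of $X_i$ are bounded, independent and identically distributed with a nonsingular second moment matrix. It allows discrete covariates, and cluster-level covariates outside $U_i$. For the probit link, $A_0$ may be singular.

## 3 The maximum likelihood estimator of the maximal model

### 3.1 Source of the bias

We first describe the mechanism informally. The score of a cluster with respect to $V$ is

$$G_i=\frac{\nabla_\mu^2P(y_i;\mu,V)}{2P(y_i;\mu,V)}\bigg|_{\mu=X_i\beta_0,\;V=U_iA_0U_i^T}.$$

Define

$$\sigma^2=\mathrm E|G_i|^2,\qquad \tau_n=\frac{2}{3\pi\sigma}\,\frac{q^{3/2}}{\sqrt n}. \tag{2}$$

The constant $\sigma$ is positive and depends only on the true model.

An unconstrained estimate of $B$ would be a noise matrix with a semicircular spectrum. The constraint $B\succeq0$ removes its negative eigenvalues. The remaining ones are small, but their sum is about $\tau_n$. Since $Z_iBZ_i^T\approx(\operatorname{tr}B)I$, the fitted slopes act as additional independent noise. Noise attenuates marginal effects [20], so $\hat\beta$ must grow to compensate.

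With the probit link, the added noise cannot be distinguished from $\varepsilon_{ij}$, and it takes over a fraction $\tau_n$ of the error variance. A fraction above one is impossible, so the estimate then escapes to infinity. With the logit link, the shape of the error distribution limits the exchange.

### 3.2 The probit link

**Theorem 1.** *Consider the probit link under (C1) and (C2), and suppose that $\tau_n\to\tau\in[0,\infty]$.*

*(1) (Inflation) If $\tau<1$, then w.h.p. the MLE exists and is unique, and its covariance matrix satisfies $\operatorname{rank}(\hat D)/q\xrightarrow{P}1/2$. Every near-maximizer satisfies*

$$\hat\beta=\frac{\beta_0}{\sqrt{1-\tau_n}}+o_p(\tau_n),\qquad \hat A=\frac{A_0}{1-\tau_n}+o_p(\tau_n),\qquad \operatorname{tr}\hat B=\frac{\tau_n}{1-\tau_n}+o_p(\tau_n).$$

*(2) (Divergence) If $\tau\ge1$, every near-maximizer satisfies $\operatorname{tr}\hat B\xrightarrow{P}\infty$ and $\hat\beta/(1+\operatorname{tr}\hat B)^{1/2}\xrightarrow{P}\beta_0$.*

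*(3) (Nonexistence) If $\tau>1$ and $q=o(\sqrt n/\log n)$, then w.h.p. $L$ has no maximizer in $\Theta$.*

The proof also gives $\sup L=L(\theta_0)+o_p(n)$. Complete separation would give $\sup L=0$, so it is not the cause of the nonexistence.

### 3.3 The logit link

Consider the model $P(y;X_i\beta,U_iAU_i^T+tI)$, which adds an observation-level random effect of variance $t$ to the true model. Let $J$ be its Fisher information per cluster for $(\beta,\operatorname{vech}A,t)$ at $(\beta_0,\operatorname{vech}A_0,0)$. Let $e_t$ be the coordinate vector of $t$.

**Theorem 2.** *Consider the logit link under (C1)–(C3). Then $J\succ0$ and the following hold.*

*(1) (Existence) The MLE exists w.h.p.*

*(2) (Exact bias) Every near-maximizer satisfies*

$$\sqrt{n/q}\,\big(\hat\beta-\beta_0,\ \operatorname{vech}(\hat A-A_0),\ \operatorname{tr}\hat B\big)\xrightarrow{P}2\sigma J^{-1}e_t .$$

*(3) (Nondegeneracy) For a given law of $X_i$, the $\beta$-component of this limit is nonzero for Lebesgue almost every $(\beta_0,A_0)$ allowed by (C3).*

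A linear change of variables extends both theorems to $z_{ij}\sim N(0,\Sigma_z)$ with any $\Sigma_z\succ0$. One only replaces $\operatorname{tr}\hat B$ by $\operatorname{tr}(\Sigma_z\hat B)$.

## 4 Confidence distributions and effect selection

Let $\mathrm{se}_k$ be the standard error of $\hat\beta_k$ given by the inverse Fisher information for $(\beta,\alpha,D)$ at $\theta_0$. Write $\zeta=(\beta,\alpha)$. The CD-separate estimator of Lu et al. [1] minimizes

$$(\hat\zeta-\zeta)^T\hat\Sigma^{-1}(\hat\zeta-\zeta)+\lambda_n\sum_f|\zeta_f|/|\hat\zeta_f|^{\kappa}, \tag{3}$$

where the sum is over the penalized coordinates, $\kappa>0$ and $\sqrt n\lambda_n\to0$.

**Corollary 1.** *Let $\hat\theta$ be a near-maximizer.*

*(1) (Probit) Under the conditions of Theorem 1, if $\beta_{0k}\ne0$ then $|\hat\beta_k-\beta_{0k}|/\mathrm{se}_k\xrightarrow{P}\infty$. If moreover $\tau=0$, then*

$$\frac{|\hat\beta_k-\beta_{0k}|}{q\;\mathrm{se}_k}\xrightarrow{P}\frac{2\sqrt2}{3\pi}\approx0.30 .$$

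*(2) (Logit) Under the conditions of Theorem 2,*

$$\frac{\hat\beta_k-\beta_{0k}}{\sqrt q\;\mathrm{se}_k}\xrightarrow{P}\frac{2\sigma(J^{-1}e_t)_k}{\{(J^{-1})_{kk}\}^{1/2}} .$$

*(3) (Penalization) Under the conditions of Theorem 1 with $0<\tau<1$, suppose that w.h.p. the eigenvalues of $\hat\Sigma$ lie in $[c,Kq]$ for positive constants $c,K$. Then the minimizer of (3) also estimates $\beta_0/\sqrt{1-\tau}$ consistently. The fixed-effect block of the inverse Fisher information per cluster at $\theta_0$ satisfies this eigenvalue condition.*

Well below the threshold, then, each superfluous slope moves a nonzero probit coefficient by 0.30 standard errors, whatever the law of $X_i$. Wald intervals based on $\mathrm{se}_k$, or on any estimate of the same order, have coverage tending to zero. The same is true for the logit link whenever the limit in part (2) is nonzero.

The fit nevertheless reveals which effects are present.

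**Theorem 3.** *Assume (C1) and (C2), and also (C3) for the logit link. Let $\hat\theta$ be a near-maximizer, and put $\hat s^2=1+\operatorname{tr}\hat D$ and $c_n=(q/n)^{1/8}$. Retain fixed effect $k$ if $|\hat\zeta_k|>c_n\hat s$, and random effect $k$ if $\hat D_{kk}>c_n\hat s^2$. Then w.h.p. exactly the nonzero fixed effects and the random effects of positive variance are retained. On this event, refitting gives the same result as fitting the true submodel.*

## 5 Numerical illustration

Take the probit link with $\beta_0=0$ and $A_0=0$. Then $G_i$ has zero diagonal and off-diagonal entries $\pm1/\pi$, so $\sigma^2=m(m-1)/\pi^2$. The threshold $\tau_n=1$ becomes

$$q^3=\tfrac94\,n\,m(m-1).$$

By continuity of $\sigma$, this is also the approximate threshold when the true effects are small. Table 1 evaluates it at the sample sizes that Lu et al. [1] use for binary responses. The entries are values of the asymptotic formulas and do not come from simulation.

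**Table 1.** Probit link in the limit of small true effects.

| $(n,m)$ | Critical $q$ | $(1-\tau_n)^{-1/2}$ at $q=15$ |
|---|---|---|
| (30, 10) | 18.2 | 1.98 |
| (80, 10) | 25.3 | 1.36 |
| (200, 6) | 23.8 | 1.41 |
| (200, 10) | 34.3 | 1.19 |
| (500, 6) | 32.3 | 1.21 |

## 6 Discussion

In the setting studied here, one maximal fit suffices for selection with up to $o(n)$ superfluous slopes. A confidence distribution centred at that fit typically fails as soon as their number grows, however slowly. Lu et al. [1] advise refitting after selection in small samples. Our results give a reason to refit in large samples too.

The theorems concern global maximization of the exact likelihood and do not cover Laplace approximations or the cost of computation. The superfluous covariates are Gaussian and independent within clusters, and the true effects do not shrink with $n$. At $\tau=1$, and for $q$ beyond the range of Theorem 1(3), we prove divergence but do not decide whether a finite maximizer exists. We make no claim about the CD-joint estimator of [1], which also depends on the observed information in Cholesky coordinates.

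## Appendix A: Preliminary results

Positive constants $c$ and $K$ do not depend on $n$ or $q$ and may change from line to line. The positive part of a symmetric matrix $M$ is $M_+$.

### A.1 Working coordinates and information

For the probit link, replace $\theta$ by $(\beta/s,\alpha/s,D/s^2)$, where $s^2=1+\operatorname{tr}B$. This map fixes $\theta_0$ and takes $\Theta$ bijectively onto $\{D\succeq0,\ \operatorname{tr}B<1\}$. Writing $t=\operatorname{tr}B$ in the new coordinates, the error in (1) becomes $\sqrt{1-t}\,\varepsilon_{ij}$, and $s^2=1/(1-t)$. We add the face $t=1$, where the error vanishes, and call the resulting closed convex set $\mathcal T$. We extend $P(y;\mu,V)$ to $V\succeq-I$ as an orthant probability of $N(\mu,I+V)$.

For the logit link, keep the original coordinates and put $\mathcal T=\Theta$ and $t=\operatorname{tr}B$. *The appendices use these working coordinates.*

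Let $\mathcal H=\mathcal T-\theta_0$. Write its elements as $h=(\phi,\psi,B)$, where $\phi=(\delta\beta,\operatorname{vech}\delta A)$ and $\psi=(\alpha,C)\in\mathbb R^{q\times(1+r)}$. Set $\vartheta=\phi$ for the probit link and $\vartheta=(\phi,t)$ for the logit link. Define

$$\|h\|^2=|\vartheta|^2+|\psi|^2+|B|^2,\qquad N(h)=|\phi|+|\psi|+t .$$

Cluster $i$ has likelihood $P\{y_i;\xi_i+\Delta_i(h)\}$, where $\xi_i=(X_i\beta_0,U_iA_0U_i^T)$ and

$$\Delta_i(h)=\big(X_i\delta\beta,\ U_i\delta AU_i^T+[tI]\big)+\big(Z_i\alpha,\ Z_iCU_i^T+U_iC^TZ_i^T\big)+\big(0,\ Z_iBZ_i^T-tI\big).$$

The term in square brackets appears only for the logit link. The map $\Delta_i$ is linear. Given $X_i$, its three parts lie in the Gaussian chaoses of orders 0, 1 and 2. In particular, $|\Delta_i(h)|/\|h\|$ is uniformly sub-exponential.

Put $\ell_i(\Delta)=\log P(y_i;\xi_i+\Delta)-\log P(y_i;\xi_i)$. Since $P(y;\xi_i)\ge c$, we have $\ell_i\le K$. The heat equation $\nabla_VP=\frac12\nabla_\mu^2P$ shows that $\ell_i$ has uniformly bounded derivatives up to order three on the part of its convex domain where $|\Delta|\le1/2$.

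Let $g_i=(g_i^\mu,G_i)$ and $H_i$ be the gradient and Hessian of $\ell_i$ at zero. They are functions of $(X_i,y_i)$, which is independent of $Z_i$. Differentiating $\sum_yP=1$ gives $\mathrm E(g_i\mid X_i)=0$ and $\mathrm E(H_i+g_ig_i^T\mid X_i)=0$. The score and, by orthogonality of the chaoses, the information are

$$S(h)=\sum_i\langle g_i,\Delta_i(h)\rangle=\langle S_1,\vartheta\rangle+\langle S_2,\psi\rangle+\langle S_3,B\rangle,$$

$$\mathcal I(h)=\mathrm E\langle g_i,\Delta_i(h)\rangle^2=\vartheta^TJ\vartheta+\operatorname{tr}(\psi J_2\psi^T)+2\sigma^2|B|^2. \tag{4}$$

Here $J$ and $J_2$ are fixed matrices, and for the logit link $J$ is the matrix of Section 3.3. Moreover,

$$|S_1|=O_p(\sqrt n),\qquad |S_2|=O_p(\sqrt{nq}),\qquad S_3=\sum_i\{Z_i^TG_iZ_i-(\operatorname{tr}G_i)I\}.$$

We use repeatedly that

$$\partial\Pr(y_1=y_2=1)/\partial V_{12}=\mathrm EF'(\eta_1)F'(\eta_2)>0. \tag{5}$$

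**Lemma 1.** *We have $\sigma>0$, $J\succ0$ and $J_2\succ0$. Hence $c\|h\|^2\le\mathcal I(h)\le K\|h\|^2$.*

*Proof.* Equation (5) gives $\sigma>0$. For scalar $\eta\sim N(\mu,v)$, let $f_1(\mu)=\mathrm EF'(\eta)$ and $f_2(\mu)=\mathrm EF(\eta)F'(\eta)$. If $v=0$, then $(f_2/f_1)'=F'>0$. If $v>0$, then $(f_2/f_1)'=\operatorname{Cov}\{F(\eta),\eta\}/v>0$, the covariance being taken under the law tilted by $F'$. Therefore

$$\kappa_1f_1+\kappa_2f_1'=\kappa_1f_2+\kappa_2f_2'=0\quad\Longrightarrow\quad\kappa_1=\kappa_2=0. \tag{6}$$

Suppose that $\vartheta^TJ\vartheta=0$. Every outcome probability then has zero derivative in the direction $\vartheta$, almost surely and hence throughout the support of $X_i$.

For the probit link, apply this to $\Pr(y_1=1)$ and $\Pr(y_1=y_2=1)$ at $x_1=x_2=x$. By (6), $x^T\delta\beta=u^T\delta Au=0$ on $\mathcal X$.

For the logit link, the first of these probabilities gives

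$$2(x^T\delta\beta)f_1+(u^T\delta Au+t)f_1'=0.$$

Fix the first $p-1$ coordinates of $x$. By (C3) and analyticity, this identity almost surely extends to all real values of the last coordinate. The ratio $f_1'/f_1$ is bounded because $|F''|\le F'$, and it is not constant because $f_1$ is a probability density on $\mathbb R$. So it is not affine. Hence $u^T\delta Au+t=x^T\delta\beta=0$ on $\mathcal X$.

For either link, (5) now gives $u_1^T\delta Au_2=0$ almost surely. Condition (C2) then gives $\vartheta=0$.

Finally, a null vector $(\kappa_1,d)$ of $J_2$ satisfies $\kappa_1g_i^\mu+2G_iU_id=0$ almost surely. Multiply the first coordinate by $P(y;\xi_i)$, and sum first over $\{y_1=1\}$ and then over $\{y_1=y_2=1\}$. At $x_1=x_2=x$ this gives the two equations in (6) with $\kappa_2=u^Td$. Thus $\kappa_1=0$ and $d=0$. ∎

### A.2 Localization of the global maximum

**Lemma 2.** *$\sup\{\|h\|:h\in\mathcal H,\ L(\theta_0+h)\ge L(\theta_0)-1\}\xrightarrow{P}0$.*

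*Proof.* Let $P_\theta$ denote the conditional probability of a cluster's response, and put $d(\theta)^2=\mathrm E\sum_y\{P_\theta(y)-P_{\theta_0}(y)\}^2$.

*Step 1: convergence in $d$.* By (1), $P_\theta$ is an average, over the random effects and errors, of indicators of intersections of $m$ sets. Each set belongs to a class of VC dimension at most $p+q+1$. Averaging does not increase Rademacher complexity, so the class $\{P_\theta:\theta\in\mathcal T\}$ has complexity $O(\sqrt{q/n})$.

Following [21], consider $M_\theta=\log\{(P_\theta+P_{\theta_0})/(2P_{\theta_0})\}$. This is a uniformly Lipschitz function of $P_\theta$. By symmetrization and contraction, its sample mean is within $o_p(1)$ of its expectation, uniformly in $\theta$. Pinsker's inequality gives $\mathrm EM_\theta\le-cd(\theta)^2$. By concavity of the logarithm, the sample mean is at least $-1/(2n)$ on the set in the lemma. Hence $d(\theta)\xrightarrow{P}0$ uniformly on that set.

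It remains to show that $d(\theta_n)\to0$ implies $\|\theta_n-\theta_0\|\to0$ for deterministic sequences. We may pass to subsequences. Rescale the latent variable in (1) so that its error is $\omega\varepsilon_{ij}$ and

$$|\beta|^2+|\alpha|^2+\operatorname{tr}D+\omega^2=1.$$

*Step 2: no direction of $z$ survives.* Put $v=\alpha+b$. Given $X$ and the random effects, $\mathrm E_\theta(y_jz_j)=k_jv$, where

$$k_j=|v|^{-1}\,\mathrm E_\varepsilon\,\Phi'\{(x_j^T\beta+u_j^Ta+\omega\varepsilon)/|v|\}.$$

Here $\Phi'$ is the standard normal density, and $k_j=0$ if $v=0$. For a unit vector $e$, it follows that

$$\mathrm E\{k_1k_2(e^Tv)^2\}=\mathrm E_\theta\{y_1y_2(e^Tz_1)(e^Tz_2)\}\le Kd(\theta), \tag{7}$$

because the middle expression vanishes at $\theta_0$.

Suppose that $\|\alpha\alpha^T+B\|_{op}$ stays bounded away from zero, and let $e$ be a leading eigenvector. Then $e^Tv$ is Gaussian with second moment bounded away from zero, so $|e^Tv|\ge c$ with probability at least $1/2$. Also $|a|^2+|v|^2\le4$ with probability at least $3/4$. On the intersection of these events, $k_1,k_2\ge c$. This contradicts (7).

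Consequently $\alpha\to0$, $|B|^2\le\|B\|_{op}\operatorname{tr}B\to0$ and $|C|^2\le\|B\|_{op}\operatorname{tr}A\to0$.

*Step 3: the limit model.* Along a subsequence, $(\beta,A,\operatorname{tr}B,\omega)$ tends to a nonzero limit $(\beta_*,A_*,t_*,\omega_*)$. The conditional mean and covariance of the Gaussian part of the latent vector converge in probability to $X\beta_*$ and $UA_*U^T+t_*I$.

Let $O$ be the open set of $x$ at which the limiting latent variable is not identically zero. On $O$ this variable has no atom at zero, so the probabilities of $(y_1,y_2)$ converge and their limits are continuous. The limit model and the true model therefore give $(y_1,y_2)$ the same law at every support point in $O\times O$.

If $t_*=\omega_*=0$, then $O$ contains some $x\in\mathcal X$, because $\mathcal X$ spans $\mathbb R^p$. At $(x,x)$ the limit model has $y_1=y_2$ almost surely, whereas the true model does not. Hence $t_*+\omega_*^2>0$ and $O=\mathbb R^p$.

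*Step 4: identification.* For the probit link, rescale so that $t_*+\omega_*^2=1$, which is the working normalization. At $(x,x)$, the law of $(y_1,y_2)$ determines the standardized mean $x^T\beta/(1+u^TAu)^{1/2}$ and the correlation $u^TAu/(1+u^TAu)$. So $\beta_*=\beta_0$, and $u^TA_*u=u^TA_0u$ on $\mathcal X$.

For the logit link, fix the first $p-1$ coordinates of $x$. By analyticity, the two expressions for $\Pr(y_1=1)$ almost surely agree for all real values of the last coordinate. Thus $\beta_{*p}$ has the sign of $\beta_{0p}$, and we rescale to make them equal. The remaining parts of the two latent variables then have the same distribution. Their fourth cumulants give $\omega_*=1$, which is the working normalization. Their means and variances give $\beta_*=\beta_0$ and $u^TA_*u+t_*=u^TA_0u$ on $\mathcal X$.

For either link, (5) and (C2) give $A_*=A_0$. For the logit link it follows that $t_*=0$. Together with Step 2, this proves $\|\theta_n-\theta_0\|\to0$. ∎

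### A.3 Quadratic approximation

Write $l_k=k\log(\mathrm en/k)$.

**Lemma 3.** *W.h.p., for every $k\ge1$ and every set $\mathcal A$ of $k$ clusters,*

$$\sum_{i\in\mathcal A}|\Delta_i(h)|\le K\{N(h)(\sqrt{kq}+q)+\|h\|l_k\}\quad\text{for all }h\text{ with }B\succeq0, \tag{8}$$

$$\sum_{i\in\mathcal A}|\Delta_i(h)|\le K\|h\|(q\sqrt k+l_k)\quad\text{for all }h. \tag{9}$$

*Proof.* Condition on the $X_i$. Since $|\Delta|$ is at most the sum of the absolute values of its entries, it suffices to bound

$$\sum_{i\in\mathcal A}\langle e_i,\Delta_i(h)\rangle=\langle M_1,\vartheta\rangle+\langle M_2,\psi\rangle+\langle M_3,B\rangle$$

for all arrays of signs $e_i$ with symmetric matrix part.

Fix $\mathcal A$ and the signs, and stack the $Z_i$, $i\in\mathcal A$, into $Z$. Then $|M_1|\le Kk$, and $M_2$ is linear and $K\sqrt k$-Lipschitz in $Z$. Also $M_3=Z^T\mathcal EZ-(\operatorname{tr}\mathcal E)I$ for a symmetric $\mathcal E$ with $\|\mathcal E\|_{op}\le K$. Second moments and the standard net argument with Bernstein's inequality [22, Chapter 4] give

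$$\mathrm E|M_2|\le K\sqrt{kq},\quad \mathrm E|M_3|\le Kq\sqrt k,\quad \mathrm E\|M_3\|_{op}\le K(\sqrt{kq}+q),\quad \mathrm E\|Z\|_{op}\le K(\sqrt k+\sqrt q). \tag{10}$$

The matrices $Z'$ for which all four norms are at most eight times these bounds form a set of probability at least $1/2$. By Gaussian isoperimetry, except with probability $\exp(-K'l_k)$, there is such a $Z'$ with $|Z-Z'|^2\le2K'l_k$. Since $l_k\ge k$,

$$|M_2(Z)-M_2(Z')|\le Kl_k,\qquad |M_3(Z)-M_3(Z')|\le K(\|Z'\|_{op}\sqrt{l_k}+l_k)\le K(q+l_k).$$

For (8), bound $\langle M_3(Z'),B\rangle$ by $t\|M_3(Z')\|_{op}$ and use $|B|\le t$. For (9), bound it by $|M_3(Z')||B|$.

There are at most $\exp(K_0l_k)$ choices of $\mathcal A$ and the signs, where $K_0$ depends only on $m$. With $K'=K_0+1$, the total failure probability is at most $\sum_k\exp(-l_k)\to0$. ∎

Let $\nu_n=\min(1,q^{3/2}/\sqrt n)$ for the probit link and $\nu_n=\sqrt{q/n}$ for the logit link. Put $w_n=\nu_n\sqrt{nq}$. For $h\in\mathcal H$ with $\|h\|\le1$, we have $N(h)\le3$ and

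$$w_n\{1+N(h)/\nu_n\}^2\le K(n\|h\|^2+w_n). \tag{11}$$

Indeed, for the logit link $w_n/\nu_n^2=n$ and $N(h)^2\le3\|h\|^2$. For the probit link with $\nu_n<1$, we have $w_n/\nu_n^2=n/q$ and $N(h)^2\le3q\|h\|^2$. If $\nu_n=1$, use $N(h)\le3$.

**Lemma 4.** *Let $Q(h)=S(h)-n\mathcal I(h)/2$ and $\rho_n\to0$. Uniformly over $h\in\mathcal H$ with $\|h\|\le\rho_n$,*

$$L(\theta_0+h)-L(\theta_0)\le Q(h)+o_p(1)(n\|h\|^2+w_n).$$

*The matching lower bound holds for the logit link. For the probit link it holds uniformly over those $h$ that also have $\phi=0$, $\psi=0$ and $t\le1-\eta$, for any fixed $\eta>0$.*

*Proof.* Fix $\delta\in(0,1/2)$, and let $T$ be the projection on the ball of radius $\delta$. Taylor's theorem for $|\Delta|\le\delta$, and $\ell_i\le K$ otherwise, give

$$\ell_i(\Delta)\le\langle g_i,\Delta\rangle+R_i(\Delta)+K_\delta(|\Delta|-\delta/2)_+,\qquad R_i(\Delta)=\tfrac12H_i[T\Delta,T\Delta]+K\delta|T\Delta|^2. \tag{12}$$

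The function $R_i$ vanishes at zero and is $K\delta$-Lipschitz. By the information identity and $\mathrm E|\Delta_i(h)|^3\le K\|h\|^3$,

$$|\mathrm ER_i\{\Delta_i(h)\}+\mathcal I(h)/2|\le K\delta\|h\|^2+K\|h\|^3/\delta .$$

Maurer's inequality [23] states that, for $\Lambda$-Lipschitz functions $R_i$ and independent random signs,

$$\mathrm E\sup_h\sum_i\epsilon_iR_i\{\Delta_i(h)\}\le\sqrt2\,\Lambda\,\mathrm E\sup_h\sum_{i,k}\epsilon_{ik}\Delta_i(h)_k .$$

Let $\mathbb G(h)$ be the centred sum of the $R_i\{\Delta_i(h)\}$. Apply symmetrization, this inequality and (10) with $k=n$, noting that $\mathrm E|M_1|\le K\sqrt n$ for random signs. We obtain

$$\mathrm E\sup_{h\in\mathcal H,\,N(h)\le2^j\nu_n}|\mathbb G(h)|\le K\delta2^jw_n,\qquad j\ge0.$$

Summing over dyadic ranges of $N(h)$ and using (11) gives

$$\mathrm E\sup_{h\in\mathcal H,\,\|h\|\le1}\frac{|\mathbb G(h)|}{n\|h\|^2+w_n}\le K\delta\sum_{j\ge0}2^{-j}.$$

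For the last term of (12), apply (8) to the $k$ clusters with $|\Delta_i(h)|>\delta/2$, and maximize over $k$:

$$\begin{aligned}\sum_i(|\Delta_i(h)|-\delta/2)_+&\le KqN(h)+\{KN(h)\sqrt{kq}-\delta k/4\}+\{K\|h\|l_k-\delta k/4\}\\&\le K_\delta\, qN(h)+Kn\|h\|\exp\{-\delta/(4K\|h\|)\}.\end{aligned}$$

The second term is $o(n\|h\|^2)$. The first is $o(n\|h\|^2+w_n)$ by (11), since $qN(h)=\sqrt{q/n}\,w_nN(h)/\nu_n$. As $\delta$ is arbitrary, the upper bound follows.

In the cases listed for the lower bound, Jensen's inequality gives $\ell_i(\Delta)\ge-K(1+|\Delta|)$. For the logit link, this uses $\log F(s)\ge-\log2-|s|$. For the probit link, it uses $\log F(s)\ge-K(1+s^2)$, the boundedness of $\mu$, and an error variance of at least $\eta$. Hence (12) holds in reverse with the signs of $K$ and $K_\delta$ changed, and the same argument applies. ∎

### A.4 The spectrum of the score

**Lemma 5.** *The empirical spectral distribution of $\Omega=S_3/(\sigma\sqrt{nq})$ converges in probability to the semicircle law on $[-2,2]$, and $\|\Omega\|_{op}\le2+o_p(1)$.*

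*Proof.* Condition on all $(X_i,y_i)$ and diagonalize each $G_i$. Then

$$S_3=\sum_{l=1}^{nm}\gamma_l(\tilde z_l\tilde z_l^T-I),$$

where the $\tilde z_l$ are independent $N(0,I_q)$, $|\gamma_l|\le K$, and $\sum_l\gamma_l^2=n\sigma^2\{1+o_p(1)\}$.

For equal weights, the semicircle limit is due to Bai and Yin [24]. For these signed weights we use Lindeberg's method, as in [25]. Replace each $\tilde z_l\tilde z_l^T-I$ in turn by a centred Gaussian symmetric matrix with the same covariance. The final sum is a multiple of a Gaussian orthogonal ensemble matrix, to which Wigner's theorem applies.

Fix a nonreal $\xi$ and expand $q^{-1}\operatorname{tr}(\Omega-\xi I)^{-1}$ to second order in one summand. The expectations of the terms up to second order are unchanged by the replacement. The remainder is at most $q^{-1}|\operatorname{Im}\xi|^{-4}$ times the sum of the cubed singular values of the summand. That sum has expectation at most $Kq^3/(nq)^{3/2}$ for both types of summand. The total change in expectation is therefore $O(\sqrt{q/n})$. Resampling one summand changes the normalized trace by $O\{(nq)^{-1/2}\}$ in $L^2$, so its variance is $O(1/q)$ by the Efron–Stein inequality. This proves the first claim.

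For the second claim, let $\Gamma$ have rows $\tilde z_l^T$. Let $\chi_0\in\mathbb R$, $\chi_1\in\mathbb R^{nm}$ and $\chi_2\in\mathbb R^q$ be independent standard Gaussians. For unit vectors $u$ and $v$, the covariance of the process $u^T\Gamma v+\chi_0$ exceeds that of $u^T\chi_1+v^T\chi_2$ by $(1-u^Tu')(1-v^Tv')$. This difference is nonnegative and vanishes when $v=v'$. Gordon's min–max comparison [26] therefore shows that, for compact $\mathcal U\subset\mathbb R^{nm}$,

$$\min_{|v|=1}\operatorname{dist}(\Gamma v,\mathcal U)+\chi_0\quad\text{is stochastically at least}\quad\operatorname{dist}(\chi_1,\mathcal U)-|\chi_2| .$$

Hence

$$\Pr(\Gamma v\in\mathcal U\text{ for some unit }v)\le2\Pr\{\operatorname{dist}(\chi_1,\mathcal U)\le|\chi_2|\},$$

and this extends to closed $\mathcal U$ by exhaustion. Take $\mathcal U=\{s:\sum_l\gamma_l(s_l^2-1)\ge(2+\eta)\sigma\sqrt{nq}\}$ with $\eta>0$. If $|s-\chi_1|\le|\chi_2|$, then

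$$\sum_l\gamma_l(s_l^2-1)\le\sum_l\gamma_l(\chi_{1l}^2-1)+2|\chi_2|\Big(\sum_l\gamma_l^2\chi_{1l}^2\Big)^{1/2}+K|\chi_2|^2=\{2+o_p(1)\}\sigma\sqrt{nq}.$$

So the largest eigenvalue of $\Omega$ is below $2+\eta$ w.h.p. The same argument applies to $-\Omega$. ∎

Lemma 5 and (11) give

$$S(h)\le O_p(\sqrt{nq})N(h)\le O_p(1)\{w_n(n\|h\|^2+w_n)\}^{1/2}$$

for $h\in\mathcal H$ with $\|h\|\le1$. Combining this with Lemmas 1, 2 and 4, every near-maximizer $\theta_0+\hat h$ satisfies

$$n\|\hat h\|^2=O_p(w_n),\qquad \sup_\Theta L-L(\theta_0)=O_p(w_n)=o_p(n). \tag{13}$$

## Appendix B: Proof of Theorem 1

### B.1 Inflation and divergence

Put $Y=S_3/(2n\sigma^2)=\sqrt{q/n}\,\Omega/(2\sigma)$. The positive part of a semicircular variable has mean $4/(3\pi)$. Lemma 5 therefore gives

$$\operatorname{tr}Y_+=\tau_n\{1+o_p(1)\}. \tag{14}$$

By (4), $Q(h)=Q_1(\phi,\psi)+Q_3(B)$, where

$$Q_1\le O_p(q)-cn(|\phi|^2+|\psi|^2),\qquad Q_3(B)=n\sigma^2(|Y|^2-|B-Y|^2).$$

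Here $q=o(w_n)$, because $w_n=\min(q^2,\sqrt{nq})$.

Let $B^\circ=(Y-\lambda I)_+$, where $\lambda\ge0$ is the smallest number for which $\operatorname{tr}B^\circ\le1$. Then $\operatorname{tr}B^\circ=\min(1,\operatorname{tr}Y_+)$ and $Y-B^\circ=\lambda I-(\lambda I-Y)_+$. Expanding the square gives

$$Q_3(B^\circ)-Q_3(B)\ge n\sigma^2\{|B-B^\circ|^2+2\lambda(1-\operatorname{tr}B)\}\qquad\text{for all }B\succeq0. \tag{15}$$

Taking $B=0$ shows that

$$n\sigma^2|B^\circ|^2\le Q_3(B^\circ)\le\|S_3\|_{op}\operatorname{tr}B^\circ=O_p(w_n).$$

Apply the lower bound of Lemma 4 at $(0,0,(1-\eta)B^\circ)$. By concavity, $Q_3\{(1-\eta)B^\circ\}\ge(1-\eta)Q_3(B^\circ)$. Since $\eta$ is arbitrary,

$$\sup_\Theta L-L(\theta_0)\ge Q_3(B^\circ)-o_p(w_n).$$

Comparing this with the upper bound at $\hat h$, and using (13) and (15), we obtain

$$|\hat\phi|^2+|\hat\psi|^2+|\hat B-B^\circ|^2+\lambda(1-\hat t)=o_p(w_n/n). \tag{16}$$

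If $\tau<\infty$, then $|\hat t-\operatorname{tr}B^\circ|\le\sqrt q\,|\hat B-B^\circ|=o_p(\tau_n)$. By (14), $\hat t=\min(1,\tau_n)+o_p(\tau_n)$.

Suppose that $\tau=\infty$. A positive fraction of the eigenvalues of $Y$ exceed $\sqrt{q/n}/(2\sigma)$, so the trace constraint forces $\lambda\ge\sqrt{q/n}/(4\sigma)$ w.h.p. Since $w_n/n\le\sqrt{q/n}$, (16) gives $\hat t\xrightarrow{P}1$.

In both cases $|\hat\phi|=o_p\{\min(1,\tau_n)\}$. Returning to the original coordinates, with $s^2=1/(1-\hat t)$, proves part (2) and the expansions in part (1).

### B.2 Existence, uniqueness and rank

Assume that $q=o(\sqrt n/\log n)$, which is automatic if $\tau<1$. The difficulty is that a single cluster can have unbounded derivatives near the face $t=1$. We therefore work with a smooth majorant of $L$.

Let $\chi$ be a smooth function with values in $[0,1]$, equal to one for $|\Delta|\le1/4$ and to zero for $|\Delta|\ge1/2$. Define

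$$L^+(h)=\sum_i\ell_i^+\{\Delta_i(h)\},\qquad \ell_i^+(\Delta)=\chi(\Delta)\log P(y_i;\xi_i+\Delta),$$

with $\ell_i^+=0$ for $|\Delta|\ge1/2$. The $\ell_i^+$ have uniformly bounded derivatives up to order three. Since $\log P\le0$, we have $L^+(h)\ge L(\theta_0+h)$ on $\mathcal H$.

*Step 1: curvature.* Regard $\mathcal I$ as an operator. We claim that, simultaneously for all $\rho>0$,

$$\sup_{\|h\|\le\rho}\|\nabla^2L^+(h)+n\mathcal I\|_{op}\le K\rho n+o_p(n). \tag{17}$$

The operator norm of $\Delta_i$ is at most $K(q+|Z_i|^2)$. So $\Lambda=\max_i\|\Delta_i\|_{op}$ satisfies $\mathrm E\Lambda^4\le K(q+\log n)^4$. For independent centred symmetric $d\times d$ matrices $M_i$, the inequality in [27] reads

$$\mathrm E\Big\|\sum_iM_i\Big\|_{op}\le K\Big\{\log(2d)\Big\|\sum_i\mathrm EM_i^2\Big\|_{op}\Big\}^{1/2}+K\log(2d)\Big(\mathrm E\max_i\|M_i\|_{op}^2\Big)^{1/2}.$$

Apply it to the centred Hessians of the clusters at $h=0$. Here $d\le Kq^2$ and

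$$\|\mathrm EM_i^2\|_{op}\le K\sup_{\|v\|=1}\mathrm E\|\Delta_i\|_{op}^2|\Delta_i(v)|^2\le Kq^2.$$

The resulting bound is $K\{q\sqrt{n\log n}+(q+\log n)^2\log n\}=o(n)$. This proves (17) at $h=0$.

Now let $\|h\|\le\rho$ and $\|v\|=1$. By (9), the $k$th largest $|\Delta_i(v)|$ is at most $d_k=K\{q/\sqrt k+\log(\mathrm en/k)\}$, and the $k$th largest $|\Delta_i(h)|$ is at most $\rho d_k$. By rearrangement, the Hessians at $h$ and at zero differ in direction $v$ by at most

$$K\sum_i\min\{1,|\Delta_i(h)|\}|\Delta_i(v)|^2\le K\sum_{k=1}^n\min(1,\rho d_k)d_k^2\le K(q^2\log n+\rho n).$$

This proves (17).

*Step 2: the majorant equals $L$ near its maximum.* Fix $\rho$ so small that w.h.p. $\nabla^2L^+\preceq-cnI$ on the ball of radius $\rho$. Let $\mathcal K$ be the intersection of this ball with $\mathcal H$, and let $h^+$ maximize $L^+$ on $\mathcal K$. Since $\mathrm E\|S\|^2\le Knq^2$, strong concavity gives $\|h^+\|=O_p(q/\sqrt n)$.

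We use a leave-one-out argument, as in [16,28]. Let $h^{(i)}$ maximize over $\mathcal K$ the sum with cluster $i$ omitted, chosen as a function of the other clusters. Adding the first-order inequalities for $h^+$ and $h^{(i)}$ gives

$$cn\|h^+-h^{(i)}\|^2\le\big\langle\nabla\ell_i^+\{\Delta_i(h^{(i)})\},\,\Delta_i(h^+-h^{(i)})\big\rangle .$$

Thus $\|h^+-h^{(i)}\|\le K\Lambda/n$. By independence and the sub-exponential tail, w.h.p. $|\Delta_i(h^{(i)})|\le K\|h^{(i)}\|\log n$ for every $i$. Therefore

$$\max_i|\Delta_i(h^+)|\le K(\|h^+\|+\Lambda/n)\log n+K\Lambda^2/n\xrightarrow{P}0 .$$

So w.h.p. $L^+(h)=L(\theta_0+h)$ in a neighbourhood of $h^+$. Every other $h\in\mathcal K$ has

$$L(\theta_0+h)\le L^+(h)<L^+(h^+)=L(\theta_0+h^+).$$

Lemma 2 excludes points outside $\mathcal K$. Hence $\theta^+=\theta_0+h^+$ is the unique maximizer of $L$ on $\mathcal T$.

The points $\theta_0+(1-\eta)h^+$ have $t<1$, and their likelihoods tend to $L(\theta^+)$ as $\eta\downarrow0$. Thus, on this event, the MLE exists in $\Theta$ if and only if $t^+<1$, and it is then unique.

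*Step 3: position of the maximizer.* Let $\Xi$ be the symmetric gradient of $L/(2n\sigma^2)$ with respect to $D$ at $\theta^+$. By (4), and by (17) with $\rho=\|h^+\|$, its $B$-block is

$$Y'-B^+,\qquad\text{where }|Y'-Y|=o_p(q/\sqrt n).$$

If $t^+<1$, optimality on the positive semidefinite cone gives $\Xi\preceq0$ and $\Xi D^+=0$. In particular $Y'\preceq B^+$, and so

$$1>\operatorname{tr}B^+\ge\operatorname{tr}Y'_+\ge\operatorname{tr}Y_+-\sqrt q\,|Y'-Y|=\tau_n\{1-o_p(1)\}.$$

If $\tau>1$, this event has probability tending to zero. This proves part (3).

If $\tau<1$, apply Section B.1 to near-maximizers $\theta_0+(1-\eta)h^+$ with $\eta\le1/n$. It gives $t^+\xrightarrow{P}\tau$, so w.h.p. the MLE exists and is unique. The optimality conditions give $D^+=(D^++\Xi)_+$, and the $B$-block of $D^++\Xi$ is $Y'$. By interlacing, $\operatorname{rank}D^+$ differs by at most $r$ from the number of positive eigenvalues of $Y'$. By the Hoffman–Wielandt inequality and Lemma 5, this number is $q/2+o_p(q)$. This completes part (1). ∎

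## Appendix C: Proof of Theorem 2

Lemma 1 gives $J\succ0$.

(1) By Lemma 2, the set $\{L\ge L(\theta_0)-1\}$ is bounded w.h.p. Since $L$ is continuous on the closed set $\Theta$, it attains its maximum.

(2) Here $w_n=q$. Put $\vartheta^\circ=(\phi^\circ,t^\circ)=2\sigma\sqrt{q/n}\,J^{-1}e_t$, and note that $t^\circ>0$. Let $\psi^\circ=(\alpha^\circ,C^\circ)$ maximize

$$Q_2(\psi)=\langle S_2,\psi\rangle-\tfrac n2\operatorname{tr}(\psi J_2\psi^T).$$

Then $|\psi^\circ|^2=O_p(q/n)$. Set $Q^\circ=\frac n2\vartheta^{\circ T}J\vartheta^\circ+Q_2(\psi^\circ)$.

By (13), $\langle S_1,\hat\vartheta\rangle=O_p(\sqrt q)$. By Lemma 5,

$$\langle S_3,\hat B\rangle\le\{2+o_p(1)\}\sigma\sqrt{nq}\,\hat t=n\hat\vartheta^TJ\vartheta^\circ+o_p(q).$$

Dropping the nonpositive term $-n\sigma^2|\hat B|^2$ in Lemma 4 yields

$$L(\hat\theta)-L(\theta_0)\le Q^\circ-\tfrac n2(\hat\vartheta-\vartheta^\circ)^TJ(\hat\vartheta-\vartheta^\circ)+o_p(q). \tag{18}$$

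We next construct a point that nearly attains $Q^\circ$. Fix $\eta>0$, and let $\Pi$ project on the eigenvectors of $\Omega$ with eigenvalues above $2-\eta$. By Lemma 5, $\operatorname{tr}\Pi\ge c_\eta q$ w.h.p. Let $A^\circ$ be the value of $A$ determined by $\phi^\circ$, which tends to $A_0\succ0$. Take $h=(\phi^\circ,\psi^\circ,B)$ with

$$B=t^\circ\,\Pi/\operatorname{tr}\Pi+C^\circ(A^\circ)^{-1}C^{\circ T}.$$

The Schur complement of $A^\circ$ is positive semidefinite, so $h\in\mathcal H$. The second term of $B$ has trace $O_p(q/n)$ and changes $Q$ by $o_p(q)$. The first term has squared Frobenius norm $O_p(1/n)$, and its inner product with $S_3$ is at least $(2-\eta)\sigma\sqrt{nq}\,t^\circ$. The lower bound of Lemma 4 therefore gives

$$\sup L-L(\theta_0)\ge Q^\circ-K\eta q-o_p(q).$$

Since $\eta$ is arbitrary, (18) implies $n|\hat\vartheta-\vartheta^\circ|^2=o_p(q)$, which is the claim.

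(3) The entries of $J$ are real analytic on each of the two connected sets $\{\pm\beta_{0p}>0,\ A_0\succ0\}$. Indeed, the Gaussian integrals that define them extend holomorphically to a neighbourhood of each point, uniformly over bounded $X_i$. It therefore suffices to find one point in each set where the $\beta$-component of $J^{-1}e_t$ is nonzero. By continuity we may look at $A_0=0$, where the proof of Lemma 1 still applies.

Write $\pi_j=F(x_j^T\beta_0)$ and $v_j=\pi_j(1-\pi_j)$. At $A_0=0$,

$$\vartheta^TJ\vartheta=\sum_j\mathrm E\,v_j\{x_j^T\delta\beta+(\tfrac12-\pi_j)(u_j^T\delta Au_j+t)\}^2+\sum_{j<l}\mathrm E\,v_jv_l(u_j^T\delta Au_l)^2 .$$

The vector $J^{-1}e_t$ is a positive multiple of the minimizer of this form subject to $t=1$. Suppose that the minimizer has $\delta\beta=0$. Comparison with $\delta A=0$, together with (C2), gives $|\delta A|\le K|\beta_0|$ for $|\beta_0|\le1$. For small $\beta_0$, every $u_j^T\delta Au_j+1$ is therefore positive. The derivative of the form in the direction $\delta\beta=\beta_0$ is then

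$$2\sum_j\mathrm E\,v_j(x_j^T\beta_0)(\tfrac12-\pi_j)(u_j^T\delta Au_j+1)<0,$$

which contradicts minimality. ∎

## Appendix D: Proofs of Corollary 1 and Theorem 3

*Proof of Corollary 1.* (1) The original fixed effect is $\beta/\sqrt{1-t}$ in working coordinates. Its differential at $\theta_0$ is $\delta\beta+\beta_0t/2$, where $t=\langle I,B\rangle$. By (4),

$$n\,\mathrm{se}_k^2=(J^{-1})_{kk}+\frac{\beta_{0k}^2\,q}{8\sigma^2}.$$

If $\tau=0$, Theorem 1 gives $\hat\beta_k-\beta_{0k}=\beta_{0k}\tau_n/2+o_p(\tau_n)$ in the original coordinates, and the limit follows from (2). If $\tau>0$, the error stays bounded away from zero while $\mathrm{se}_k\to0$.

(2) Split $B$ into $(t/q)I$ and a traceless part. By (4), the information is block diagonal, and the block for $\vartheta$ is $J+2\sigma^2e_te_t^T/q$. Hence $n\,\mathrm{se}_k^2\to(J^{-1})_{kk}$, and Theorem 2 applies.

(3) Evaluate (3) at the vector obtained from $\hat\zeta$ by setting to zero all coordinates whose true value is zero. By (16), the value is $o_p(q^2/n)+O_p(\lambda_n)$. The squared distance from the minimizer to $\hat\zeta$ is at most $Kq$ times this value. It tends to zero in probability because $q\asymp n^{1/3}$, and Theorem 1(1) gives the limit.

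Finally, the calculation in (1) shows that the fixed-effect block of the inverse information is the sum of two matrices. One has eigenvalues in $[c,K]$, and the other is positive semidefinite with norm $O(q)$. ∎

*Proof of Theorem 3.* By (13), $\|\hat h\|=O_p\{(q/n)^{1/4}\}=o_p(c_n)$. The ratios $\hat\zeta_k/\hat s$ and $\hat D_{kk}/\hat s^2$ equal their working-coordinate numerators divided by $s_*$ and $s_*^2$, respectively. Here $s_*^2=1+\operatorname{tr}\hat A$ for the probit link and $s_*^2=1+\operatorname{tr}\hat A+\hat t$ for the logit link. In both cases $s_*^2\xrightarrow{P}1+\operatorname{tr}A_0$. The ratios for null effects are therefore uniformly $o_p(c_n)$, while the finitely many others have nonzero limits. Since $c_n\to0$, the selection is exact w.h.p. ∎
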